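# Decentralized Learning with Optimal Edge Weights on Directed Graphs: The Value and the Cost of Data Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much directed decentralized gradient descent (Di-DGD) can gain by fitting its edge weights to the data. We measure weights by the steady-state disagreement they cause, which also sets the leading term of a new convergence bound. On every strongly connected graph with $n$ agents, one matrix that ignores the data is within a factor $n-1$ of the best weights for all data at once. The constant is exact, and it can be approached in polynomial time. Reading the data cannot substantially improve this guarantee: finding weights within a factor $n^{1-\epsilon}$ of the best is NP-hard, even for a scalar problem with two outliers. Finally, we show that the design function of the D³GD framework can lose an exponential factor at every one of its equilibria.

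## 1. Introduction

Consider $n$ agents that communicate over a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ in order to solve

$$\min_{\theta\in\mathbb R^d}\ F(\theta):=\frac1n\sum_{i=1}^n f_i(\theta),\tag{1}$$

where only agent $i$ knows $f_i$. The Di-DGD algorithm [1] requires only row-stochastic weights, so each agent may decide for itself how closely it listens to each neighbor. Du and Wai [2] use this freedom in their D³GD framework, which adjusts the weights by descending a data-dependent design function. They report speed-ups of 30–40% on a dense random graph. Their follow-up [3] proves that a version with corrected Perron-vector tracking converges.

These results do not say how good the refined weights are. We ask: *how much better can edge weights become by looking at the data, and how much of this gain can an efficient rule guarantee?* Our contributions are as follows.

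- We prove that the largest possible gain is exactly $n-1$. The data-independent matrix achieving this maximizes a weighted count of arborescences. Up to a factor of two, the bound also covers unbiased schedules that change the weights arbitrarily at every iteration.
- We prove that no polynomial-time rule finds weights within $n^{1-\epsilon}$ of the best unless P = NP. The optimal approximation exponent is thus attained without using the data.
- We show that on a path, every equilibrium of the D³GD design function is exponentially worse than the Metropolis weights it starts from.

As a tool, we prove a non-convex convergence bound for Di-DGD whose leading term depends jointly on the weights and the data. It does not assume bounded gradients.

**Related Works.** Data-independent designs optimize a spectral gap [4] or a worst-case performance estimate [5]. Data-aware doubly stochastic designs appear in [6, 7], and state-dependent gossip in [8]. For row-stochastic weights the closest works are [2, 3]. We know of no earlier approximation guarantee or hardness result relative to the best weights for given data on a directed graph.

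Our construction adapts the equivalence theorem of Kiefer and Wolfowitz [9] and the iteration of Wynn [10], which concern symmetric matrices. Determinants of directed chains were maximized in [11] to detect Hamiltonian cycles. Small hitting times are known to be achievable on undirected graphs [12] and on Eulerian digraphs [13]. For reversible chains, minimizing a commute time is a convex problem [14]. Our reduction shows that without reversibility it is hard to approximate.

## 2. Preliminaries

We write $i\to j$ if agent $i$ can listen to agent $j$, that is, if $(j,i)\in\mathcal E$. Arcs, paths and cycles refer to this orientation. Let $\mathcal A_{\mathcal G}$ be the set of row-stochastic matrices supported on the arcs.

**Assumption 2.1.** The graph is strongly connected, has all self-loops, and has $n\ge2$ agents. Its diameter is $D_{\mathcal G}$.

**Assumption 2.2.** Each $\nabla f_i$ is $L$-Lipschitz, and $F$ is bounded below.

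With weights $A^k\in\mathcal A_{\mathcal G}$ and corrections $y_i^k>0$, Di-DGD is the recursion

$$\theta_i^{k+1}=\sum_j A^k_{ij}\theta_j^k-\frac{\gamma}{n y_i^k}\nabla f_i(\theta_i^k).\tag{2}$$

We stack the iterates and their local gradients as the rows of $\Theta^k$ and $\nabla\mathbf F^k$. For a fixed irreducible $A$, the vector $y^k$ estimates the left Perron probability vector $\pi$. Set $\Pi=\mathrm{Diag}(\pi)$.

Regard $A$ as a Markov chain. Let $H_{ij}$ be the expected time to reach $j$ from $i$, with $H_{ii}=0$, and let $h=\max_{i,j}H_{ij}$. For a matrix $X$, let $\operatorname{diam}(X)$ be the largest Euclidean distance between two of its rows.

A *profile* is a matrix $G\in\mathbb R^{n\times d}$ with $\mathbf 1^\top G=0$. The data define the profile $G(\theta)$ with rows $\nabla f_i(\theta)-\nabla F(\theta)$. Define the *disagreement coefficient* and its optimum by

$$\mathcal D(A;G):=\operatorname{diam}(HG/n),\qquad \mathcal D^\star(G):=\inf_{A\in\mathcal A_{\mathcal G}\text{ irreducible}}\mathcal D(A;G).$$

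Replacing $A$ by $(A+\epsilon I)/(1+\epsilon)$ multiplies $H$ by $1+\epsilon$. Requiring aperiodicity therefore does not change $\mathcal D^\star$.

Finally, let $\kappa_t$ be the least constant with $\operatorname{diam}(A^tx)\le\kappa_t\operatorname{diam}(x)$ for all $x\in\mathbb R^n$, and set $M=\sum_{t\ge0}\kappa_t$.

**Theorem 2.3.** *Under Assumptions 2.1–2.2, run (2) from a common point $\theta^0$ with a fixed irreducible aperiodic $A$ and $y^k=\pi$. Put $\Delta=F(\theta^0)-\inf F$ and $\zeta=\sup_\theta\mathcal D(A;G(\theta))$. If $\gamma\le1/(16LhM)$, then for every $T\ge1$,*

$$\frac1T\sum_{k<T}\max_i\|\nabla F(\theta_i^k)\|^2\le\frac{16\Delta}{\gamma T}+128\,\gamma^2L^2\zeta^2 .$$

*If all $A_{ii}\ge\beta>0$, then $M\le3h^{5/2}/\beta$.*

All proofs are in the appendix. Tuning $\gamma$ gives the rate $\mathcal O\big((L\Delta\zeta/T)^{2/3}+L\Delta hM/T\big)$. At high accuracy, the resulting iteration count is proportional to $\zeta$.

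The coefficient also describes the actual error. For $f_i(\theta)=\frac12\|\theta\|^2+g_i^\top\theta$ with profile $G$, the fixed point of (2) solves $(\Pi(I-A)+\frac\gamma nI)\Theta=-\frac\gamma nG$. Since $\Pi(I-A)$ is invertible on $\mathbf 1^\perp$, Lemma A.1 gives

$$\Theta=\gamma\,(I-\mathbf 1\mathbf 1^\top/n)\,HG/n+\mathcal O(\gamma^2).\tag{3}$$

To first order, the worst agent's error thus lies between $\gamma\mathcal D/2$ and $\gamma\mathcal D$.

## 3. Limits of Edge Weight Refinement

### 3.1. Data-Independent Design

Let $\mathcal Q$ be the set of *unit circulations*: nonnegative matrices $Q$ supported on the arcs, with $Q\mathbf 1=Q^\top\mathbf 1$ and total mass one. The map $A\mapsto\Pi A$ is a bijection between irreducible weights and irreducible unit circulations. Its inverse normalizes the rows.

We propose the design function

$$R(A):=\max_{Q'\in\mathcal Q}\sum_{i,j}Q'_{ij}H_{ji}.$$

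Circulations decompose into cycles, so $R(A)$ is the largest mean, over a cycle, of the time needed to go back across one arc. It involves no data, yet it controls every profile.

**Theorem 3.1.** *Under Assumption 2.1, the following hold.*

*(a) For every irreducible $A\in\mathcal A_{\mathcal G}$, every $d$ and every profile $G$,*
$$\mathcal D(A;G)\le R(A)\,\mathcal D^\star(G).$$
*Also, $H_{ab}+H_{ba}\le R(A)\,[\operatorname{dist}(a,b)+\operatorname{dist}(b,a)]$ for all $a,b$.*

*(b) There is an irreducible $A^\star\in\mathcal A_{\mathcal G}$ with $R(A^\star)=n-1$. Algorithm 1 returns an irreducible aperiodic matrix with $R\le(1+\epsilon)^2(n-1)$, in time polynomial in $n$ and $1/\epsilon$.*

*(c) On every bidirected tree, each irreducible $A\in\mathcal A_{\mathcal G}$ has a scalar profile $G$ with $\mathcal D(A;G)\ge(n-1)\,\mathcal D^\star(G)>0$.*

> **Algorithm 1: Cycle Refinement**
>
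> **Input:** the graph, and $\epsilon\le1/2$ with $1/\epsilon$ an integer.
>
> 1. Let $Q$ be the arc frequencies of a closed walk of length at most $n^2$ through all agents. Set $t=\epsilon/(2n-2)$.
> 2. Normalize the rows of $Q$ to obtain $A$, and compute $H$.
> 3. Find a simple cycle attaining $R(A)$ by Karp's algorithm [15]. Let $Q'$ be uniform on its arcs.
> 4. If $R(A)>(1+\epsilon)(n-1)$, set $Q\leftarrow(Q+tQ')/(1+t)$ and return to step 2.
>
> **Output:** $(A+\epsilon I)/(1+\epsilon)$.

For fixed $\epsilon$, part (a) gives $h=\mathcal O(nD_{\mathcal G})$ for the output. The step size allowed by Theorem 2.3 is therefore inverse-polynomial in $n$ on every directed graph.

We next allow the weights to change forever. Every sequence $(A^k)$ admits probability vectors $\phi^k$ with $(\phi^{k+1})^\top A^k=(\phi^k)^\top$, known as an absolute probability sequence. Call the schedule $(A^k,y^k)$ *unbiased* if, for some such sequence,

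$$\frac1T\sum_{k<T}\frac{\phi_i^{k+1}}{y_i^k}\longrightarrow1\qquad\text{for every }i.$$

This says that each $f_i$ receives its proper weight in the long run. It covers all doubly stochastic schedules with $y_i^k=1/n$. It also covers all schedules in which $A^k$ tends to an irreducible aperiodic matrix and $y^k$ to its Perron vector. The schedule may depend on the data in any way.

**Theorem 3.2.** *Under Assumptions 2.1–2.2, let $\nabla F(\theta^\star)=0$. For every unbiased schedule and every $\gamma>0$,*

$$\limsup_{k\to\infty}\max_i\|\theta_i^k-\theta^\star\|\ \ge\ \frac{\gamma\,\mathcal D(A^\star;G(\theta^\star))}{2(n-1)(1+\gamma LD_{\mathcal G})}.$$

On the quadratic problems in (3), dynamic refinement therefore gains at most a factor $2(n-1)$ over $A^\star$ as $\gamma\to0$.

### 3.2. Data-Dependent Designs

Part (c) of Theorem 3.1 shows that the data can be worth a factor $n-1$. One might expect a rule that reads the data to recover most of this factor. It cannot do so in general, even with global information.

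**Theorem 3.3.** *Fix $\epsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm, given $\mathcal G$ and $G$, always returns a rational irreducible $A\in\mathcal A_{\mathcal G}$ with*
$$\mathcal D(A;G)\le n^{1-\epsilon}\,\mathcal D^\star(G).$$
*This holds even when $d=1$ and $G$ has two nonzero entries. Under the exponential time hypothesis, $n^{1-\epsilon}$ can be replaced by $n/(\log_2 n)^{c_0}$ for some constant $c_0$.*

We now compare D³GD with this benchmark. It restricts the weights to $(1-\delta)\mathcal A_{\mathcal G}+\delta A^0$, where $\delta\in(0,1)$ and $A^0$ is the initial matrix. It takes projected gradient steps on a design function [2, Eq. (10)], [3, Eq. (27)] that equals, up to an additive constant,

$$J(B)=\Big\|(B-\mathbf 1\pi^\top)\Theta-\frac\gamma n(I-\mathbf 1\pi^\top)\,\mathrm{Diag}(y)^{-1}\nabla\mathbf F\Big\|_F^2 .$$

Here $\pi$ belongs to the current weights $A$ and is held fixed. Call $(\Theta,A,y)$ an *equilibrium* if $\Theta$ is fixed by (2) and $A$ minimizes $J$ over the allowed set. As $J$ is convex, the second condition says that the projected gradient step leaves $A$ unchanged.

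**Theorem 3.4.** *Let $\mathcal G$ be the bidirected path on $n\ge3$ agents, and let $A^0$ be its Metropolis matrix, with weight $1/3$ on each edge. Let $f_i(\theta)=\theta^2/2+g_i\theta$ with $g=e_1-e_n$, and put $\Lambda=(3/\delta-2)^{\lfloor n/2\rfloor-1}$. For every $\gamma>0$:*

*(a) Equilibria exist, both with $y=\pi$ and with any prescribed $y>0$. Every equilibrium has $\mathcal D(A;g)\ge\Lambda/n$, whereas $\mathcal D(A^0;g)=3(n-1)$.*

*(b) With $y=\pi$, every equilibrium has*
$$\max_i|\nabla F(\theta_i)|\ge\frac{\gamma}{\gamma+2n/\Lambda},$$
*whereas the fixed point for $A^0$ has $\max_i|\nabla F(\theta_i)|\le3n\gamma$.*

The cause is a feedback that $J$ does not see. Each agent lowers $J$ by listening toward the weighted average, and hence away from the outliers. An outlier's Perron weight then becomes exponentially small, and the correction $1/\pi_i$ magnifies its gradient by the same factor.

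The theorem is consistent with the convergence result of [3]. The constants there depend on the smallest correction, and decaying steps may stop the weights before they reach an equilibrium.

## 4. Numerical Examples

The values below come from closed formulas, not from simulation.

**Two Outliers on a Path.** Take the problem of Theorem 3.4 with $\delta=0.2$, the value used in [2]. Here $A^\star$ corresponds to $Q_{i,i+1}=Q_{i+1,i}=1/(2n-2)$, so $\mathcal D(A^\star;g)=2(n-1)^2/n$. The disagreement coefficients are:

| $n$ | Metropolis | $A^\star$ | Any D³GD equilibrium |
|---|---|---|---|
| 10 | 27 | 16.2 | $\ge2.8\times10^3$ |
| 20 | 57 | 36.1 | $\ge5.3\times10^8$ |
| 40 | 117 | 76.05 | $\ge3.6\times10^{19}$ |

**A Directed Graph with Skewed Uniform Weights.** Take the arcs $i\to i+1$ for $i<n$, all arcs $i\to1$, and the loops. Uniform weights give $\pi_{i+1}=\pi_i/2$ for $2\le i\le n-2$. Their hitting times are therefore exponential in $n$. The Hamiltonian cycle has $h=n-1$, and hence $R\le n-1$. Theorem 3.1(b) says that every strongly connected graph has weights that match this bound on $R$, whether or not it is Hamiltonian.

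## 5. Conclusion

Data-dependent weights can reduce the disagreement coefficient of Di-DGD by a factor $n-1$ and no more. No efficient rule improves on the data-independent guarantee by a polynomial factor unless P = NP. The D³GD design function can do exponentially worse than either.

These are worst-case statements, and they leave room for gains on particular graphs. The hardness result concerns rules that output one matrix. We have not determined the complexity of optimizing schedules that never settle.

## A. Preliminary Lemmas

For a nonnegative matrix $Q$, write $\mathcal L_Q=\mathrm{Diag}(Q\mathbf 1)-Q$. In this section $A$ is irreducible and $Q=\Pi A$, so $\mathcal L_Q=\Pi(I-A)$. The first lemma collects standard facts [16].

**Lemma A.1.** *The hitting times satisfy $H_{ij}\le H_{il}+H_{lj}$ and $\mathcal L_QH=\pi\mathbf 1^\top-I$. Moreover,*
$$1/\pi_i\le2h,\qquad\sum_{i,j}Q_{ij}H_{ji}=n-1,\qquad\operatorname{diam}(HX/n)\le h\max_i\|x_i\|,$$
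*where $X$ is any matrix with rows $x_i$.*

*Proof.* The triangle inequality follows from the strong Markov property. Conditioning on the first step gives $((I-A)H)_{ij}=1$ for $i\ne j$. Kac's formula for the mean return time gives $1+\sum_jA_{ij}H_{ji}=1/\pi_i$. Together these prove the matrix identity and $1/\pi_i\le1+h\le2h$.

Multiplying Kac's formula by $\pi_i$ and summing gives the value $n-1$. The last bound follows from $|H_{ai}-H_{bi}|\le h$. ∎

**Lemma A.2.** *For $a\ne b$, let $G^{ab}=n(e_a-e_b)$. Then $\mathcal D(A;G^{ab})=H_{ab}+H_{ba}$. If $a$ and $b$ lie on a simple cycle of length $\ell$, then $\mathcal D^\star(G^{ab})\le\ell$.*

*Proof.* The entries of $HG^{ab}/n$ are $H_{ja}-H_{jb}$. By the triangle inequality they lie in $[-H_{ab},H_{ba}]$. The endpoints are attained at $j=a$ and $j=b$.

Let $B$ move deterministically around the cycle, and from every other agent along a shortest path to the cycle. Every agent reaches both $a$ and $b$ under $B$, so the linear systems for these hitting times are nonsingular. The commute time between $a$ and $b$ for the irreducible matrix $(1-t)B+tA$ therefore tends to $\ell$ as $t\downarrow0$. ∎

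The next lemma is the main step in both comparison theorems.

**Lemma A.3.** *Let $Q'\in\mathcal Q$, and let the points $x_{ij}\in\mathbb R^d$ lie in a set of diameter $w$. Suppose that the rows of $G$ satisfy*
$$g_i/n=\sum_j\big(Q'_{ij}x_{ij}-Q'_{ji}x_{ji}\big).$$
*Then $\mathcal D(A;G)\le R(A)\,w$.*

*Proof.* By projecting onto an arbitrary unit vector, we may assume $d=1$. Adding a constant to all $x_{ij}$ leaves $G$ unchanged, so we may assume $x_{ij}\in[0,w]$. Put $u=HG/n$. For every agent $a$, the triangle inequality gives

$$u_a=\sum_{i,j}Q'_{ij}x_{ij}(H_{ai}-H_{aj})\le\sum_{i,j}Q'_{ij}x_{ij}H_{ji}.$$

Since $Q'$ is a circulation, $\sum_{i,j}Q'_{ij}(H_{bi}-H_{bj})=0$ for every agent $b$. Hence

$$-u_b=\sum_{i,j}Q'_{ij}(w-x_{ij})(H_{bi}-H_{bj})\le\sum_{i,j}Q'_{ij}(w-x_{ij})H_{ji}.$$

Adding the two inequalities gives $u_a-u_b\le wR(A)$. ∎

## B. Proof of Theorem 2.3

Let $\hat\theta^k=\sum_i\pi_i\theta_i^k$, and define

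$$a_k=\|\nabla F(\hat\theta^k)\|,\qquad d_k=\operatorname{diam}(\Theta^k),\qquad s_k=a_k+Ld_k.$$

Then $\max_i\|\nabla F(\theta_i^k)\|\le s_k$. Norms of these sequences are Euclidean norms over $0\le k<T$. Note that $\gamma L\le1$, because $h,M\ge1$.

We have $\hat\theta^{k+1}=\hat\theta^k-\gamma v^k$, where $v^k=\frac1n\sum_i\nabla f_i(\theta_i^k)$ is within $Ld_k$ of $\nabla F(\hat\theta^k)$. Smoothness gives

$$F(\hat\theta^{k+1})\le F(\hat\theta^k)-\tfrac\gamma2a_k^2+\tfrac\gamma2L^2d_k^2.$$

Summing yields $\|a\|\le\sqrt{2\Delta/\gamma}+L\|d\|$, and so

$$\|s\|\le\sqrt{2\Delta/\gamma}+2L\|d\|.\tag{4}$$

We next bound the disagreement. Put $G^k=G(\hat\theta^k)$, $U^k=HG^k/n$ and $E^k=\Theta^k-\gamma U^k$. Lemma A.1 gives $AU^k=U^k+\Pi^{-1}G^k/n$. Therefore

$$E^{k+1}=AE^k-\gamma(U^{k+1}-U^k)-\frac\gamma n\Pi^{-1}(\nabla\mathbf F^k-G^k).$$

The rows of $G^{k+1}-G^k$ have norm at most $2L\gamma s_k\le2s_k$. The rows of $\nabla\mathbf F^k-G^k$ have norm at most $s_k$. By Lemma A.1 and $n\ge2$, each of the last two terms has diameter at most $2\gamma hs_k$.

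The inequality defining $\kappa_t\le1$ extends to matrices by projection. Since $\operatorname{diam}(E^0)\le\gamma\zeta$, unrolling the recursion gives

$$d_k\le2\gamma\zeta+4\gamma h\sum_{t<k}\kappa_{k-1-t}\,s_t .$$

Young's convolution inequality yields $\|d\|\le2\gamma\zeta\sqrt T+4\gamma hM\|s\|$. Substituting into (4) and using $8\gamma LhM\le1/2$, we obtain

$$\|s\|\le2\sqrt{2\Delta/\gamma}+8\gamma L\zeta\sqrt T.$$

Squaring and dividing by $T$ proves the first claim.

For the bound on $M$, let $x\in\mathbb R^n$. Lemma A.1 gives $\mathcal L_Q(x+H\mathcal L_Qx)=0$, so $x+H\mathcal L_Qx$ is constant. Hence

$$\operatorname{diam}(x)\le h\|\mathcal L_Qx\|_1\le h\sum_{i,j}Q_{ij}|x_i-x_j|.$$

The variance of $x$ under row $i$ of $A$ is at least $A_{ii}\sum_jA_{ij}(x_i-x_j)^2$. The law of total variance and Cauchy–Schwarz now give

$$\operatorname{Var}_\pi(x)-\operatorname{Var}_\pi(Ax)\ge\beta\sum_{i,j}Q_{ij}(x_i-x_j)^2\ge\frac\beta{h^2}\operatorname{Var}_\pi(x).$$

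Also $4\operatorname{Var}_\pi(x)\le\operatorname{diam}(x)^2\le8h\operatorname{Var}_\pi(x)$. Thus $\kappa_t\le\sqrt{2h}\,(1-\beta/h^2)^{t/2}$, and summing gives $M\le3h^{5/2}/\beta$. ∎

## C. Proof of Theorem 3.1

**Part (a).** Let $A'$ be any irreducible competitor, with circulation $Q'$ and hitting times $H'$. Put $U'=H'G/n$, with rows $u'_j$. Lemma A.1 gives $\mathcal L_{Q'}U'=-G/n$, that is,

$$g_i/n=\sum_j(Q'_{ij}u'_j-Q'_{ji}u'_i).$$

Lemma A.3 with $x_{ij}=u'_j$ yields $\mathcal D(A;G)\le R(A)\,\mathcal D(A';G)$. Now take the infimum over $A'$.

For the second claim, take a shortest closed walk through $a\ne b$, of length $\ell$. Its arc frequencies belong to $\mathcal Q$, so the sum of $H_{ji}$ over its arcs $i\to j$ is at most $\ell R(A)$. By the triangle inequality, this sum is at least $H_{ab}+H_{ba}$.

**Part (b).** Let $\tau(Q)$ be the determinant of $\mathcal L_Q$ with row and column $n$ removed. The directed matrix-tree theorem [17] states that $\tau(Q)$ is the sum, over spanning trees oriented toward $n$, of the products of their arc weights. Thus $\tau$ is homogeneous of degree $n-1$ and has nonnegative coefficients.

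On $\mathcal Q$ we have $\tau(Q)\le\prod_{i<n}\sum_jQ_{ij}\le1$. Also $\tau(Q)>0$ exactly when $Q$ is irreducible, since a circulation with connected support has strongly connected support.

Fix an irreducible $Q\in\mathcal Q$ with hitting times $H$, and define $Z_{ji}=H_{jn}+H_{ni}-H_{ji}$. The last row and column of $Z$ vanish. Lemma A.1 gives $\mathcal L_QZe_i=e_i-e_n$. The remaining block of $Z$ is therefore the inverse of the reduced Laplacian.

For $Q'\in\mathcal Q$, Jacobi's formula gives

$$\frac{d}{dt}\log\tau(Q+tQ')\Big|_{t=0}=\sum_{i,j}Q'_{ij}(Z_{ii}-Z_{ji})=\sum_{i,j}Q'_{ij}(H_{in}-H_{jn}+H_{ji}).$$

The terms $H_{in}-H_{jn}$ cancel because $Q'$ is a circulation. The derivative thus equals $S:=\sum_{i,j}Q'_{ij}H_{ji}$. The polynomial $t\mapsto\tau(Q+tQ')$ has nonnegative coefficients, so for all $t\ge0$,

$$\tau\Big(\frac{Q+tQ'}{1+t}\Big)\ge\tau(Q)\,\frac{1+tS}{(1+t)^{n-1}}.\tag{5}$$

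Let $A^\star$ correspond to a maximizer of $\tau$ on $\mathcal Q$. Letting $t\downarrow0$ in (5) shows that $S\le n-1$ for every $Q'$. By Lemma A.1, equality holds for $Q'=Q$. Hence $R(A^\star)=n-1$.

In Algorithm 1, each update has $S>(1+\epsilon)(n-1)$. By (5), it increases $\log\tau$ by at least

$$\log\Big(1+\frac{\epsilon(1+\epsilon)}2\Big)-\frac\epsilon2\ \ge\ \frac{\epsilon^2}2-\frac{\epsilon^2(1+\epsilon)^2}8\ \ge\ \frac{\epsilon^2}5 .$$

Initially $\tau\ge n^{-2(n-1)}$, so there are at most $10\epsilon^{-2}n\log n$ updates. Each multiplies a common denominator of $Q$ by an integer polynomially bounded in $n$ and $1/\epsilon$. Exact arithmetic therefore takes polynomial time. The output step multiplies $R$ by $1+\epsilon$.

**Part (c).** On a tree every circulation is symmetric. Summing over the non-loop edges, Lemma A.1 gives

$$n-1=\sum_{\{a,b\}}Q_{ab}(H_{ab}+H_{ba}),\qquad\sum_{\{a,b\}}Q_{ab}\le\tfrac12 .$$

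Some edge thus has $\mathcal D(A;G^{ab})\ge2(n-1)$. This edge forms a cycle of length two, and every commute time is at least two. Lemma A.2 then gives $\mathcal D^\star(G^{ab})=2$. ∎

## D. Proof of Theorem 3.2

Assume that the limit superior is finite, and let $r$ exceed it. After discarding finitely many iterations, all iterates lie in the closed ball $\mathcal B$ of radius $r$ about $\theta^\star$.

Set $Q^k_{ij}=\phi_i^{k+1}A^k_{ij}$. Its row sums are $\phi^{k+1}$ and its column sums are $\phi^k$. By (2),

$$\phi_i^{k+1}\theta_i^{k+1}-\phi_i^k\theta_i^k=\sum_j\big(Q^k_{ij}\theta_j^k-Q^k_{ji}\theta_i^k\big)-\frac\gamma n\,\frac{\phi_i^{k+1}}{y_i^k}\nabla f_i(\theta_i^k).$$

Average over $k<T$. The left side telescopes and tends to zero. The averages on the right are bounded, so along a subsequence they converge, as follows.

- The averages of $Q^k$ tend to some $Q'\in\mathcal Q$, because $\phi^{k+1}-\phi^k$ telescopes.
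- The averages of $Q^k_{ij}\theta_j^k$ tend to $Q'_{ij}x_{ij}$ for some $x_{ij}\in\mathcal B$, by convexity.
- The averages of $(\phi_i^{k+1}/y_i^k)\nabla f_i(\theta_i^k)$ tend to some $\tilde g_i$ within $Lr$ of $\nabla f_i(\theta^\star)$, by unbiasedness.

Hence $\gamma\tilde g_i/n=\sum_j(Q'_{ij}x_{ij}-Q'_{ji}x_{ji})$. Lemma A.3 gives $\gamma\,\mathcal D(A^\star;\tilde G)\le2(n-1)r$.

Theorem 3.1 gives $h\le2(n-1)D_{\mathcal G}$ for $A^\star$. By the last bound of Lemma A.1,

$$\gamma\,\mathcal D(A^\star;G(\theta^\star))\le2(n-1)r+\gamma hLr\le2(n-1)(1+\gamma LD_{\mathcal G})\,r .$$

Letting $r$ decrease to the limit superior completes the proof. ∎

## E. Proof of Theorem 3.3

The following problem is NP-complete [18]. Given a digraph $K$ on $N$ vertices with distinct terminals $s_1,t_1,s_2,t_2$, decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$.

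We may assume that $s_1$ reaches $t_1$. Add all arcs into $s_1$ and all arcs out of $t_1$. Disjoint simple paths cannot use these arcs, so the answer is unchanged, and $K$ is now strongly connected.

Take copies $K^1,\dots,K^m$ and two further agents $a,b$. With the conventions $t_1^0=s_2^0=a$ and $s_1^{m+1}=t_2^{m+1}=b$, add all loops and the arcs

$$t_1^{r-1}\to s_1^r,\qquad t_2^r\to s_2^{r-1},\qquad r=1,\dots,m+1 .$$

This graph satisfies Assumption 2.1 and has $n=mN+2$ agents. We use the profile $G^{ab}$.

**Suppose the disjoint paths exist.** Their copies join into a simple cycle through $a$ and $b$. Lemma A.2 gives $\mathcal D^\star(G^{ab})\le n$.

**Suppose they do not exist.** Fix any irreducible $A$, with circulation $Q$. Put $u=H(e_a-e_b)$ and $C=\mathcal D(A;G^{ab})=u_b-u_a$. Since $\mathcal L_Qu=e_b-e_a$,

$$C=u^\top\mathcal L_Qu=\tfrac12\sum_{i,j}Q_{ij}(u_i-u_j)^2.\tag{6}$$

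Fix $1\le r\le m$. Exactly one arc enters the set $K^r\cup\dots\cup K^m\cup\{b\}$, and exactly one leaves it. The two arcs therefore carry the same mass $q>0$. Summing $\mathcal L_Qu$ over this set gives

$$q\,\big[u(s_1^r)-u(s_2^{r-1})\big]=1.\tag{7}$$

Take a level $\lambda$ strictly between $u(s_2^{r-1})$ and $u(s_1^r)$. Call an agent *high* if its value exceeds $\lambda$, and *low* otherwise. Let $E_r$ consist of the arcs inside $K^r$ and the arc $t_2^r\to s_2^{r-1}$. We claim that the arcs of $E_r$ with one high and one low endpoint have total mass at least $q$.

Suppose not. The agent $s_1^r$ is high and $s_2^{r-1}$ is low. The arc $t_2^r\to s_2^{r-1}$ has mass $q$, so $t_2^r$ must be low.

Let $W$ be the set of agents reachable from $s_1^r$ by high paths inside $K^r$. Mass at least $q$ enters $W$, so mass at least $q$ leaves it. Arcs leave $K^r$ only at $t_1^r$ and $t_2^r$. If $t_1^r\notin W$, every arc leaving $W$ would go to a low agent of $K^r$, contrary to our supposition. So a high path joins $s_1^r$ to $t_1^r$.

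Likewise, let $W'$ be the set of agents that reach $t_2^r$ by low paths inside $K^r$. Mass at least $q$ leaves $W'$, so mass at least $q$ enters it. Arcs enter $K^r$ only at $s_1^r$ and $s_2^r$. If $s_2^r\notin W'$, every arc entering $W'$ would come from a high agent of $K^r$, again a contradiction. So a low path joins $s_2^r$ to $t_2^r$.

A high path and a low path are vertex-disjoint. This is impossible in $K$, which proves the claim.

By (7), the admissible levels form an interval of length $1/q$. Integrating the claim over this interval gives $\sum_{(i\to j)\in E_r}Q_{ij}|u_i-u_j|\ge1$. The sets $E_r$ are disjoint. Cauchy–Schwarz and (6) therefore yield

$$m\le\sum_{i,j}Q_{ij}|u_i-u_j|\le\sqrt{2C}.$$

As $n\le2mN$, every irreducible $A$ has $\mathcal D(A;G^{ab})\ge m^2/2\ge n^2/(8N^2)$.

**The gap.** We can evaluate $\mathcal D$ exactly in polynomial time. An algorithm with ratio below $n/(8N^2)$ thus distinguishes the two cases. For the ratio $n^{1-\epsilon}$, it suffices to take a polynomially large integer $m>(8N^2)^{1/\epsilon}$.

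Under the exponential time hypothesis, NP-completeness gives a constant $c>0$ such that the path problem has no algorithm running in time $2^{\mathcal O(N^c)}$. Take $m=2^{\lceil N^c\rceil}$ and $c_0=3/c$. For $N>8$ we have $(\log_2n)^{c_0}\ge N^3>8N^2$. A polynomial-time algorithm with ratio $n/(\log_2 n)^{c_0}$ would then solve the path problem in the excluded time. ∎

**Remark.** The hardness also holds for the root-mean-square disagreement $\big(n^{-2}\sum_{i,j}|u_i-u_j|^2\big)^{1/2}$, whose square is the measure plotted in [2]. Attach $mN+2$ bidirected leaves to each of $a$ and $b$. Both bounds on $C$ remain valid, and each leaf has the same value of $u$ as its parent. The root-mean-square disagreement then lies between $\sqrt2\,C/3$ and $C$.

## F. Proof of Theorem 3.4

**Existence.** The matrix $I-A+\frac\gamma n\mathrm{Diag}(y)^{-1}$ is strictly diagonally dominant. The fixed point $\Theta$ is therefore unique and continuous in $A$, whether $y=\pi$ or $y$ is prescribed. The projected gradient step at this $\Theta$ maps the compact convex set of allowed weights continuously into itself. Brouwer's theorem gives an equilibrium.

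**Monotonicity.** Consider the fixed point for any allowed $A$ and any $y>0$. On a path, $q_i:=Q_{i,i+1}=Q_{i+1,i}>0$. Put $w_i=q_i(\theta_{i+1}-\theta_i)$, with $w_0=w_n=0$, and $c_i=ny_i/(\gamma\pi_i)$. The fixed-point equation reads

$$\theta_i+g_i=c_i(w_i-w_{i-1}).\tag{8}$$

Subtracting consecutive equations gives, for $1\le i<n$,

$$w_i/q_i=(g_i-g_{i+1})+c_{i+1}(w_{i+1}-w_i)+c_i(w_{i-1}-w_i).$$

Suppose $\min_{1\le i<n}w_i\le0$, and take the first minimizing index. All three terms on the right are nonnegative. The first is positive if $i=1$, and the third is positive if $i>1$. This is a contradiction, so $\theta_1<\dots<\theta_n$.

**Part (a).** At an equilibrium, the matrix inside the norm in $J(A)$ equals $(I-\mathbf 1\pi^\top)\Theta$. With $\hat\theta=\pi^\top\Theta$, this gives

$$\frac{\partial J}{\partial B_{ij}}(A)=2(\theta_i-\hat\theta)\,\theta_j .$$

By optimality in each row, an agent with $\theta_i<\hat\theta$ puts its whole free weight $1-\delta$ on $i+1$. An agent with $\theta_i>\hat\theta$ puts it on $i-1$.

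At most one agent has $\theta_i=\hat\theta$, so one of the two groups has $p\ge\lfloor n/2\rfloor$ members. By symmetry, take it to be $\{1,\dots,p\}$. For $i<p$,

$$\frac{\pi_{i+1}}{\pi_i}=\frac{A_{i,i+1}}{A_{i+1,i}}=\frac{1-2\delta/3}{\delta/3}=\frac3\delta-2 .$$

Hence $\pi_1\le1/\Lambda$. A commute from agent 1 to agent $n$ and back includes a return to agent 1. Lemma A.2 therefore gives

$$n\,\mathcal D(A;g)=H_{1n}+H_{n1}\ge1/\pi_1\ge\Lambda .$$

On a path, $\mathcal L_Qu=e_n-e_1$ means $q_i(u_{i+1}-u_i)=1$, so $H_{1n}+H_{n1}=\sum_i1/q_i$. For $A^0$ we have $q_i=1/(3n)$, which gives $\mathcal D(A^0;g)=3(n-1)$.

**Part (b).** Here $\nabla F(\theta)=\theta$. Let $r=\max_i|\theta_i|$. With $y=\pi$, equation (8) at $i=1$ gives

$$1-r\le\theta_1+1=\frac{n\pi_1}{\gamma}A_{12}(\theta_2-\theta_1)\le\frac{2nr}{\gamma\Lambda},$$

which rearranges to the stated lower bound.

For $A^0$, summing (8) shows that $\sum_i\theta_i=0$. As the $\theta_i$ increase, their initial partial sums are nonpositive. Thus $w_i=\frac\gamma n\big(1+\sum_{j\le i}\theta_j\big)\le\gamma/n$ for $1\le i<n$. It follows that $\theta_{i+1}-\theta_i\le3\gamma$, and so $\max_i|\theta_i|\le3n\gamma$. ∎
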